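# Order-Optimal Backlog–Cost Trade-offs for Joint Caching and Forwarding in the Virtual Plane of Multi-Tier Cache Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Flash storage lets routers cache far more data than DRAM alone, but admissions and evictions consume energy and wear out the device. Mutlu and Yeh modeled these costs in a virtual control plane and stated a trade-off between cost and request backlog. We determine the best long-run trade-off in their model up to constant factors. We assume positive admission costs and bounded, mutually independent, i.i.d. arrivals. The lower bounds also require routes to all sources and a lower bound on the relative variance of arrivals.

Let $\epsilon>0$ be the capacity slack of the network, and let $\eta$ be the best slack, possibly negative, of a fixed cache placement. Under a budget $\delta$ on average cost, one plus the minimum average backlog has order
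$$\frac1\epsilon+\frac{1}{\eta+\sqrt{\eta^2+4\delta}}.$$
The constants depend on the network and on the arrival and variance bounds, but not on the arrival rates or $\delta$. The lower bound holds even for policies that know the future. A one-parameter algorithm traces this curve without being given the rates, and is local apart from $O(T^{1/3})$ network-wide reviews in $T$ slots. Finally, we show that the earlier bounds cannot hold as stated when $\eta\le0$, and that the earlier algorithm can miss the optimum by an unbounded factor.

## 1 Introduction

A router with several tiers of cache can absorb more demand by changing what it stores. Each change has a price, particularly on flash devices with limited write endurance. An operator therefore needs to know how much backlog must be accepted to keep these costs within a budget.

Mutlu and Yeh [1] posed this question in the virtual interest packet (VIP) framework [2]. Their main theorem states that a drift-plus-penalty algorithm with weight $\omega$ has average backlog $\bar V$ and average cost, or *penalty*, $\bar p$ satisfying
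$$\bar V\le\frac{NB}{\epsilon}+\frac{\omega}{2\epsilon}\Psi(\lambda),\qquad \bar p\le\frac{2NB}{\omega}+\Psi(\lambda).\tag{1}$$
Here $NB$ is a constant of the network, and $\Psi(\lambda)$ is the least penalty compatible with stability at arrival rates $\lambda$. However, a policy can stay stable while changing its caches arbitrarily rarely, so $\Psi(\lambda)=0$. This benchmark cannot distinguish demand that requires replacements from demand that does not.

We show that the trade-off is instead governed by the *static slack* $\eta$, the largest service margin of a placement that never changes. For nondegenerate arrivals and $\delta\to0$, the optimal backlog stays bounded if $\eta>0$, grows as $\delta^{-1/2}$ if $\eta=0$, and grows as $|\eta|/\delta$ if $\eta<0$. Our bounds are uniform across these regimes and in heavy traffic.

All results concern the virtual plane, with positive admission costs and the arrival assumptions of [1]. Constants depend on the network, and lower bounds need the routing and variance conditions of Assumption 1. Our contributions are the following:

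- A local transformation that reduces the penalty of any policy to $O(1/\omega)$ while adding $O(\omega)$ to its backlog, on every sample path and with explicit constants (Theorem 1).
- An algorithm, using occasional network-wide reviews but no prior knowledge of $\lambda$, with backlog $NB/\epsilon+O(\omega)$ and penalty $O((1-\eta\omega)^+/\omega^2)$ (Theorem 2). The order $1/\omega$ in (1) thus improves to $1/\omega^2$ when $\eta\ge0$, and to zero when $\eta\ge1/\omega$.
- A matching converse for all policies, which determines the order of the optimal trade-off (Theorems 3 and 4).
- Proofs that no policy satisfies (1) for large $\omega$ when $\eta\le0$, and that the algorithm of [1] is not order-optimal under any tuning (Section 5).

## 2 Related Work

The VIP framework [2] combines backpressure forwarding [3] with max-weight caching. In [1], it was extended to several tiers with admission and eviction costs, using the drift-plus-penalty method [4]. That paper is the closest to ours, and we keep its model, forwarding rule and assignment subproblem.

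Switching costs have also been studied in other queueing systems. In [5], it was observed that they obstruct the standard Lyapunov argument. Learning and slow base-station activation were used there to obtain stability at near-optimal cost. In [6], an $[O(1/\omega),O(\omega)]$ cost–backlog guarantee was stated for cloud networks with both running and reconfiguration costs. These are achievability results. Queue lengths under switching *delays*, which consume capacity, were analyzed in [7, 8].

Lower bounds of order $1/\epsilon$ without switching costs are standard [9]. Square-root laws are known for energy–delay trade-offs, where the cost depends only on the current slot [10, 11]. We are not aware of earlier matching bounds for switching costs in a general network that are uniform over the arrival rates.

Several of our ingredients have precedents. Shadow queues drive a real network in [12]. Batching and matrix decomposition limit switch reconfigurations in [13], and our buffer is a polyhedral version of the sorting buffer of [14]. Learning on a slow time scale follows [5]. Controlling backlog through the sensitivity of a static program is related to the Lagrange multiplier analysis of [15]. Our addition is to charge the shadow system for deviating from one learned placement and then batch those deviations. Each step can save a factor of $\omega$ in penalty.

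## 3 System Model

We follow [1]. The network is a directed graph $(\mathcal N,\mathcal L)$ with $N$ nodes. Links come in opposite pairs, and link $(a,b)$ carries $C_{ab}>0$ objects per slot. There are $K$ objects of equal size. Object $k$ has a source $\mathcal S(k)$, and its requests may use the links in $\mathcal L^k\subseteq\mathcal L$.

Node $n$ has a set $\mathcal J_n$ of cache tiers, which is nonempty for at least one node. Tier $j$ holds $L_{n_j}$ objects and serves each at rate $r_{n_j}$. The largest rate at $n$ is $r_{n_1}$, taken to be zero if $n$ has no cache. An admission costs $c^a_{n_j}>0$ and an eviction costs $c^e_{n_j}\ge0$. We write $c_{n_j}=c^a_{n_j}+c^e_{n_j}$.

A *placement* at $n$ is a 0–1 array $s_n=(s^k_{n_j})$ with
$$\sum_k s^k_{n_j}\le L_{n_j},\qquad \sum_j s^k_{n_j}\le1,\qquad s^k_{n_j}=0\ \text{ if } n=\mathcal S(k).$$
Let $\mathcal B_n$ be the set of these arrays and $\mathcal P_n$ its convex hull. Put $\mathcal B=\prod_n\mathcal B_n$ and $\mathcal P=\prod_n\mathcal P_n$.

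Data travels against the direction of requests. The polytope $\mathcal F$ of request flows therefore consists of the arrays $f\ge0$ with $\sum_k f^k_{ab}\le C_{ba}$, and with $f^k_{ab}=0$ if $(a,b)\notin\mathcal L^k$ or $a=\mathcal S(k)$.

## 4 Control Plane

This section specifies the queues, presents the algorithm and states matching upper and lower bounds.

### 4.1 VIP Dynamics

There is one queue for each pair $i=(n,k)$ with $n\ne\mathcal S(k)$. Let $d$ be the number of queues, and let $|\cdot|$ denote the $\ell_1$ norm. Define the linear maps
$$(Rs)_i=\sum_j r_{n_j}s^k_{n_j},\qquad f^{\rm out}_i=\sum_b f^k_{nb},\qquad f^{\rm in}_i=\sum_a f^k_{an},\qquad Df=f^{\rm out}-f^{\rm in}.$$
As in [1], the arrivals $A_i(t)\in[0,A^k_{n,\max}]$ are independent across queues and i.i.d. over slots, with means $\lambda_i$. Let $A_{\max}=\max_{n,k}A^k_{n,\max}>0$. A *network constant* depends only on the data of Section 3 and these arrival bounds.

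In slot $t$, a policy chooses a placement $s(t)\in\mathcal B$ and transfers $F(t)\in\mathcal F$ with $F^{\rm out}(t)\le V(t)$. Starting from $V(1)=0$ and $s(0)=0$, the VIP counts evolve as
$$V(t+1)=\big(V(t)+A(t)-DF(t)-Rs(t)\big)^+.\tag{2}$$

To *execute* a flow $f\in\mathcal F$, each queue sends the prescribed amounts if it holds enough VIPs. Otherwise it scales them by a common factor and sends all it holds. This gives the evolution inequality of [1]:
$$V(t+1)\le\big((V(t)-f^{\rm out})^++A(t)+f^{\rm in}-Rs(t)\big)^+.\tag{3}$$

The penalty $p(t)$ is the total cost of the admissions and evictions that turn $s(t-1)$ into $s(t)$. We study
$$\bar V=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E|V(t)|,\qquad \bar p=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,p(t).$$
A policy may be randomized and may depend on the whole arrival sequence. The algorithm of Theorem 2 uses only the past.

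### 4.2 Joint Caching and Forwarding Algorithm

The algorithm has an integer parameter $\omega\ge1$ and two layers. A *reference policy* controls a second set of counters $U(t)$. These receive the same arrivals and obey (2), with placements $\tilde s(t)$ and transfers $\tilde F(t)$. Reference placements are only bookkeeping and incur no penalty. The second layer supplies their service later and in batches.

For $z\in\mathcal B$, $x\in\mathcal P$ and $y\in\mathbb R^d$, define
$$\rho_z(x)=\sum_{n,j,k}c_{n_j}\,|x^k_{n_j}-z^k_{n_j}|,\qquad \eta_z(y)=\max_{f\in\mathcal F}\min_i\,(Rz+Df-y)_i.$$
Since $z$ is a 0–1 array, $\rho_z$ is affine on $\mathcal P$. The number $\eta_z(y)$ is the service margin of the fixed placement $z$ at rates $y$. It is 1-Lipschitz in $y$ for the sup norm.

**Algorithm 1 (Reference Policy).** Maintain an *anchor* $z\in\mathcal B$, initially empty, and a mode, initially *free*.

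**Caching:** In free mode, choose $\tilde s(t)\in\mathcal B$ to maximize $\langle U(t),Rs\rangle-\omega\rho_z(s)$. In *frozen* mode, set $\tilde s(t)=z$.

**Forwarding:** On each link $(a,b)$, allocate $C_{ba}$ to a permitted object with the largest difference $U^k_a(t)-U^k_b(t)$, provided it is positive. Counts at sources are zero. Execute the resulting flow $\mu(t)$ on $U(t)$ to obtain $\tilde F(t)$.

**Review:** At the end of slot $m^3$, for $m=1,2,\dots$, let $\hat\lambda_m$ be the empirical arrival rates. Let $z'$ be the next element in a fixed cyclic enumeration of $\mathcal B$.

1. If $\eta_{z'}(\hat\lambda_m)>\eta_z(\hat\lambda_m)+1/m$, replace $z$ by $z'$.
2. Use frozen mode until the next review if $\eta_z(\hat\lambda_m)>1/(2\omega)+1/m$. Otherwise use free mode.

**Algorithm 2 (Deferred Execution).** Let $h_n=K|\mathcal J_n|+1$ and $M_n=h_n\omega$. Node $n$ keeps an array $X_n(t)$ of outstanding cache time, with $X_n(1)=0$.

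**Caching:** Put $Y_n(t)=X_n(t)+\tilde s_n(t)$.

1. If $Y_n(t)-s_n(t-1)\in M_n\mathcal P_n$, keep $s_n(t)=s_n(t-1)$.
2. Otherwise, write $Y_n(t)$ as a nonnegative combination of at most $h_n$ placements, with weights summing to $M_n+1$. Let $s_n(t)$ be a placement of largest weight.

In both cases, set $X_n(t+1)=Y_n(t)-s_n(t)$.

**Forwarding:** Execute $\tilde F(t)$ on $V(t)$.

The rule in [1] charges for distance from the previous placement. Algorithm 1 charges for distance from an anchor that eventually stops changing, so the charge becomes a function of the current action alone. Algorithm 2 then groups the deviations from the anchor into runs of at least $\omega$ slots.

### 4.3 Trade-off Optimality Analysis

We first define two measures of slack. We then bound the performance of the algorithm, prove a converse and discuss computation.

#### 4.3.1 Stability Region and Static Slack

For $y\in\mathbb R^d$, let
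$$\mathcal Q(y)=\{(x,f)\in\mathcal P\times\mathcal F:\ Rx+Df\ge y\}.$$
The stability region of [1, Theorem 1] is $\Lambda=\{\lambda\ge0:\mathcal Q(\lambda)\neq\emptyset\}$. The *capacity slack* and the *static slack* are
$$\epsilon=\max_{x\in\mathcal P,\,f\in\mathcal F}\min_i\,(Rx+Df-\lambda)_i,\qquad \eta=\max_{z\in\mathcal B}\eta_z(\lambda).$$
This $\epsilon$ is the largest value allowed in (1), and $-A_{\max}\le\eta\le\epsilon$. **We assume $\epsilon>0$ throughout.**

We also use
$$B=\frac1{2N}\sum_n\Big[\Big(\sum_bC_{bn}\Big)^2+2Kr_{n_1}\sum_bC_{bn}+\Big(\sum_kA^k_{n,\max}+\sum_aC_{na}+Kr_{n_1}\Big)^2\Big].$$
This is the constant of [1], with capacities oriented to agree with $\mathcal F$.

#### 4.3.2 Backlog and Penalty Bounds

Define the network constants
$$G=\sum_{n,j}h_nr_{n_j}L_{n_j},\qquad P=\sum_{n,j}c_{n_j}L_{n_j},\qquad P_0=K\sum_{n,j}c_{n_j}(h_n+1).$$

**Theorem 1 (Deferred Execution).** *Apply Algorithm 2 to any reference policy. On every sample path:*

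*(a) $|V(t)|\le|U(t)|+G\omega$ for all $t$.*

*(b) Each node holds each placement for at least $\omega$ slots. Any $\omega$ consecutive slots incur a total penalty of at most $P$.*

*(c) For all $z\in\mathcal B$ and $T\ge1$,*
$$\sum_{t=1}^Tp(t)\le\frac1\omega\sum_{t=1}^T\rho_z(\tilde s(t))+P_0.$$

*Proof.* The proof is in Appendix A. ∎

Theorem 1 already gives a fully distributed algorithm. Take as reference the cost-blind VIP algorithm, which is Algorithm 1 without reviews and without the term $\omega\rho_z$. Its average backlog is at most $NB/\epsilon$, by the usual drift argument [2] recalled in Appendix B.1. Hence
$$\bar V\le\frac{NB}{\epsilon}+G\omega,\qquad \bar p\le\frac P\omega.\tag{4}$$

The anchor reduces the penalty further when some fixed placement is nearly sufficient. For $\omega>0$, let
$$\Pi(\omega)=\frac{(1-\eta\omega)^+}{\omega^2}.$$

**Theorem 2 (Backlog and Penalty Bounds).** *There is a network constant $\Gamma\ge1$ such that, for all arrival rates with $\epsilon>0$ and all integers $\omega\ge1$, Algorithms 1 and 2 together satisfy*
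$$\bar V\le\frac{NB}{\epsilon}+(G+\Gamma)\,\omega,\qquad \bar p\le\Gamma\,\Pi(\omega).$$
*If $\eta>1/(2\omega)$, the expected total penalty over the infinite horizon is finite.*

*Proof.* The proof is in Appendix B. ∎

#### 4.3.3 Converse and Optimal Trade-off

The lower bounds depend on fluctuations in demand, so they need a nondegeneracy condition.

**Assumption 1.** For every $k$, every node has a path to $\mathcal S(k)$ in $\mathcal L^k$. For some $v>0$, every queue satisfies $\operatorname{Var}A_i(t)\ge v\lambda_i^2$.

Queues without external arrivals are allowed. Bernoulli arrivals with rates at most $1/2$ satisfy the variance condition with $v=1$.

**Theorem 3 (Converse).** *Under Assumption 1, there are $\alpha\in(0,1)$ and an integer $\omega_0$, depending only on network constants and $v$, with the following property. If $\omega\ge\omega_0$ is an integer and a policy has $\bar V\le\alpha\omega$, then*
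$$\omega\ge1/\epsilon\qquad\text{and}\qquad \bar p\ge\alpha\,\Pi(\omega).$$
*This includes policies that know all future arrivals.*

*Proof.* The proof is in Appendix C. ∎

For a budget $\delta\ge0$, let $V^*(\delta)$ be the infimum of $\bar V$ over all policies with $\bar p\le\delta$. Define
$$w(\delta)=\frac{2}{\eta+\sqrt{\eta^2+4\delta}},$$
with $w(\delta)=\infty$ if the denominator is zero.

**Theorem 4 (Optimal Trade-off).** *Under Assumption 1, there is $\gamma\ge1$, depending only on network constants and $v$, such that the following hold whenever $\epsilon>0$.*

*(a) For every $\delta\ge0$,*
$$\frac1\gamma\Big(\frac1\epsilon+w(\delta)\Big)\le1+V^*(\delta)\le\gamma\Big(\frac1\epsilon+w(\delta)\Big).$$

*(b) Let $\pi$ be any policy, with backlog $\bar V^\pi<\infty$ and penalty $\bar p^\pi$. For every integer $\omega\ge\gamma(1+\bar V^\pi)$, Algorithms 1 and 2 achieve $\bar p\le\bar p^\pi$ and $\bar V\le\gamma\omega$.*

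*Proof.* The proof is in Appendix D. ∎

For $\delta>0$, part (a) has three regimes.

| Static slack | Order of $1+V^*(\delta)$ |
|---|---|
| $\eta\ge\sqrt\delta$ | $1/\eta$ |
| $-\sqrt\delta\le\eta\le\sqrt\delta$ | $1/\epsilon+1/\sqrt\delta$ |
| $\eta\le-\sqrt\delta$ | $1/\epsilon+\lvert\eta\rvert/\delta$ |

In the first regime, a fixed placement is already order-optimal. In the second, replacements correct random fluctuations. In the third, they correct a persistent deficit.

The value of $\omega$ that meets a given budget depends on $\eta$, although the algorithm itself is never given $\eta$. When $\eta$ is negative and bounded away from zero, the fully distributed guarantee (4) is also order-optimal.

#### 4.3.4 Solving the Subproblems

The caching step of Algorithm 1 separates over nodes. At node $n$ it is the assignment problem of [1, Lemma 1], with benefits $r_{n_j}U^k_n(t)+\omega c_{n_j}(2z^k_{n_j}-1)$.

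The placement constraints are totally unimodular, so together with nonnegativity they describe $\mathcal P_n$. The test in Algorithm 2 therefore checks only signs, row sums and column sums. Its decomposition step is the polynomial-time form of Carathéodory's theorem [16].

Only the reviews are network-wide. Each gathers the arrival counts and solves two linear programs of polynomial size, and there are at most $T^{1/3}$ reviews in $T$ slots. The anchor may nevertheless take exponentially many reviews to settle. This does not affect long-run averages. As with other static placement problems [17], finding the best anchor is hard.

**Lemma 1.** *Given the network and $\lambda$, deciding whether $\eta>0$ is NP-hard.*

*Proof.* Take a PARTITION instance with positive integers $r_1,\dots,r_m$ of sum $2W$. A hub without a cache requests two objects, each at rate $W-1/4$. Their common source is joined to the hub with capacity $1/8$. Leaf $\ell$ caches one object at rate $r_\ell$ and is joined to the hub with capacity $2W$. All links are permitted.

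If no equal partition exists, every placement gives some object a total cache rate of at most $W-1$. Summing over its queues shows that $\eta<0$.

Otherwise, cache according to an equal partition and put $\theta=1/(4m+4)$. The hub sends leaf $\ell$ a flow $r_\ell-\theta$ for its cached object, and the leaf sends back a flow $\theta$ for the other object. Every queue then has margin at least $\theta$. ∎

## 5 Comparison with Earlier Results

### 5.1 The Earlier Bounds

**Proposition 1.** *If $\epsilon>0$, then $\Psi(\lambda)=0$. If also Assumption 1 holds and $\eta\le0$, then for all sufficiently large $\omega$ no policy satisfies both bounds in (1).*

*Proof.* A queue with bounded increments and finite average expected backlog is rate stable [4, Theorem 2.8]. So (4) gives $\Psi(\lambda)\le P/\omega$ for every integer $\omega\ge1$, and $\Psi(\lambda)=0$. Then (1) would imply $V^*(2NB/\omega)\le NB/\epsilon$. For $\eta\le0$, the left side tends to infinity with $\omega$, by Theorem 4. ∎

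The gap in [1, Appendix B] is in the comparison step. A competing placement is charged for a move from the *algorithm's* previous placement. That charge is then identified with the penalty the competing policy pays on its own trajectory.

As an example, let one node request two objects from a common source over a link of capacity $1/4$. The node has one tier with $L=r=1$, and each object has Bernoulli arrivals of rate $\ell\in(0,1/2]$. Then $\epsilon=5/8-\ell$ and $\eta=1/4-\ell$. As $\delta\to0$, the optimal backlog is $O(1)$ for $\ell<1/4$, $\Theta(\delta^{-1/2})$ for $\ell=1/4$, and $\Theta(1/\delta)$ for $\ell>1/4$.

### 5.2 The Earlier Algorithm

The algorithm of [1] maximizes $\sum b^k_{n_j}s^k_{n_j}$. The benefit $b^k_{n_j}$ equals $r_{n_j}V^k_n(t)+\omega c^e_{n_j}$ if $k$ is already in tier $j$, and $r_{n_j}V^k_n(t)-\omega c^a_{n_j}$ otherwise. No sharper analysis of this rule can yield Theorem 2.

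**Proposition 2.** *There are an instance with $V^*(0)<\infty$ and a constant $c>0$ such that the algorithm of [1] has $(1+\bar V)\,\bar p\ge c$ on this instance for every real $\omega\ge0$.*

*Proof.* One node requests three objects from a common source over a link of capacity $1/4$. Arrivals are Bernoulli with rates $1/2$, $1/2$ and $1/8$. The node has two tiers, each of size one and rate 4. Admission and eviction each cost 1 in tier 1 and 100 in tier 2. Caching the first two objects shows that $\eta\ge1/8$, so $V^*(0)<\infty$.

We first bound the queues under the algorithm of [1]. If a cached object has count at least 4, the total backlog decreases in that slot. Otherwise every count is at most $4+\omega/2$, since putting a larger uncached object in tier 1 would increase the objective. By induction, $|V(t)|\le15+3\omega/2$.

Suppose $\omega\ge1$. Then $4|V(t)|<100\omega$, so tier 2 is never used. The algorithm is thus a policy for the network without tier 2, which has $\epsilon>0$ and $\eta\le-1/4$. There $w(\delta)\ge1/(4\delta)$, and Theorem 4 gives $(1+\bar V)\bar p\ge1/(4\gamma)$.

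Suppose $\omega<1$, so that $|V(t)|<17$. With probability $32^{-24}$, all three objects are requested in each of 24 given consecutive slots. Without an admission, some object would stay uncached and gain at least 18 VIPs, which is impossible. Hence $\bar p\ge32^{-24}/24$. ∎

## 6 Conclusion and Future Work

We determined the order of the optimal long-run trade-off between backlog and cache utilization cost in the virtual plane, for bounded i.i.d. arrivals satisfying Assumption 1. The arrival rates enter only through the capacity slack and the static slack. An anchored reference policy with deferred execution attains this order.

Two questions remain. The first concerns large networks: the constants in (4) are explicit polynomials, but $\Gamma$, $\gamma$ and the settling time may be exponential in the network size. It would be useful to sharpen them and to select good anchors locally. The second concerns the data plane, where an object must be fetched before it is admitted. The holding times of Theorem 1 may help there, but we have not proved a guarantee for that setting.

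## A Proof of Theorem 1

**Well-definedness and part (b).** We use $0\in\mathcal P_n$ and the identity $a\mathcal P_n+b\mathcal P_n=(a+b)\mathcal P_n$ for $a,b\ge0$. We show by induction that $X_n(t)\in M_n\mathcal P_n$.

If this holds at $t$, then $Y_n(t)\in(M_n+1)\mathcal P_n$. Step 1 preserves the invariant by its test. Since $\mathcal P_n\subset\mathbb R^{h_n-1}$, Carathéodory's theorem supplies the decomposition in step 2. The selected placement $\sigma$ has weight at least $(M_n+1)/h_n>\omega$. For $1\le\ell\le\omega$ we therefore have $Y_n(t)-\ell\sigma\in(M_n+1-\ell)\mathcal P_n$, and so
$$Y_n(t)-\ell\sigma+\sum_{\tau=t+1}^{t+\ell-1}\tilde s_n(\tau)\in M_n\mathcal P_n.$$

For $\ell=1$, this is the invariant at $t+1$. For $\ell=2,\dots,\omega$ in turn, it says that the test succeeds in slot $t+\ell-1$. Thus $\sigma$ is held for at least $\omega$ slots. The initial empty placement is held through slot $M_n$, because $\sum_{\tau\le t}\tilde s_n(\tau)\in M_n\mathcal P_n$ for $t\le M_n$. One change at node $n$ costs at most $\sum_jc_{n_j}L_{n_j}$, which proves (b).

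**Part (a).** We show that $V(t)\le U(t)+RX(t)$ componentwise. This holds at $t=1$. If it holds at $t$, then $\tilde F^{\rm out}(t)\le U(t)$ and $X(t)\ge0$ give
$$(V(t)-\tilde F^{\rm out}(t))^+\le U(t)-\tilde F^{\rm out}(t)+RX(t).$$
Substitute this into (3) and use $X(t)-s(t)=X(t+1)-\tilde s(t)$:
$$V(t+1)\le\big(U(t)+A(t)-D\tilde F(t)-R\tilde s(t)+RX(t+1)\big)^+\le U(t+1)+RX(t+1).$$
The invariant gives $|RX(t)|\le\sum_nM_n\sum_jr_{n_j}L_{n_j}=G\omega$.

**Part (c).** Fix a coordinate $(n,j,k)$. Let $m$ and $\tilde m$ count the slots $t\le T$ in which $s(t)$ and $\tilde s(t)$, respectively, differ from $z$ in this coordinate. Since
$$\sum_{t=1}^T\big(\tilde s^k_{n_j}(t)-s^k_{n_j}(t)\big)=X^k_{n_j}(T+1)\in[0,M_n],$$
we have $m\le\tilde m+M_n$.

The $m$ slots form maximal runs. By (b), every run except possibly the last has length at least $\omega$. So there are at most $\tilde m/\omega+h_n+1$ runs. Each change of the coordinate starts or ends a run, and each run accounts for at most one admission and one eviction. Multiplying by $c_{n_j}$ and summing over coordinates proves (c). ∎

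## B Proof of Theorem 2

In this appendix, $O(\cdot)$ terms may depend on everything except the time index. They vanish in the long-run averages. We define $\bar U$ in the same way as $\bar V$.

### B.1 Drift

For nonnegative reals $u,o,a,r$,
$$\big((u-o)^++a-r\big)^2\le u^2+o^2+2or+(a+r)^2+2u(a-o-r).$$
Apply this to (3) for the reference counters, with $o=\mu_i^{\rm out}(t)$, $a=A_i(t)+\mu_i^{\rm in}(t)$ and $r=(R\tilde s(t))_i$. Sum over queues and slots. Since $A(t)$ is independent of $U(t)$,
$$\tfrac12\mathbb E\|U(T+1)\|_2^2\le NBT+\mathbb E\sum_{t=1}^Tg(t),\qquad g(t)=\langle U(t),\lambda-D\mu(t)-R\tilde s(t)\rangle.\tag{5}$$

The forwarding rule maximizes $\langle U(t),Df\rangle$ over $\mathcal F$. For the cost-blind reference, $\tilde s(t)$ also maximizes $\langle U(t),Rx\rangle$ over $\mathcal P$. In that case $g(t)\le-\epsilon|U(t)|$, so $\bar U\le NB/\epsilon$, as used in (4).

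We now return to Algorithm 1. Only arrivals create VIPs, so in either mode
$$|U(t)|\le dA_{\max}t,\qquad g(t)\le A_{\max}|U(t)|.\tag{6}$$

### B.2 The anchor settles

**Lemma 2.** *There are a random placement $z^*$ with $\eta_{z^*}(\lambda)=\eta$ and a random time $T_0$ with $\mathbb ET_0^2<\infty$ such that the following holds almost surely. In every slot $t\ge T_0$, the anchor is $z^*$, and the mode is frozen if and only if $\eta>1/(2\omega)$.*

*Proof.* Call $z$ optimal if $\eta_z(\lambda)=\eta$. Call review $m$ accurate if $\|\hat\lambda_m-\lambda\|_\infty\le1/(2m)$. By Hoeffding's inequality, review $m$ is inaccurate with probability at most $2d\exp(-m/(2A_{\max}^2))$.

Choose $m_1$ so that $2/m_1$ is smaller than every positive number among $\eta-1/(2\omega)$ and $\eta-\eta_z(\lambda)$, $z\in\mathcal B$. Let $m^*$ be the least index $m\ge m_1$ from which all reviews are accurate. It has an exponentially decaying tail.

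At a review $m\ge m^*$, every margin $\eta_z(\lambda)$ is estimated within $1/(2m)$. Hence an optimal anchor is never replaced, and a nonoptimal anchor is replaced whenever the candidate is optimal. With an optimal anchor, step 2 selects frozen mode exactly when $\eta>1/(2\omega)$. An optimal candidate appears in any $|\mathcal B|$ consecutive reviews, so $T_0=(m^*+|\mathcal B|)^3$ suffices. ∎

We use $T_0$ only in pathwise bounds on $g(t)$, so it need not be a stopping time.

### B.3 The case $\eta>1/(2\omega)$

For $t\ge T_0$ we have $\tilde s(t)=z^*$. Comparing $\mu(t)$ with a flow that attains $\eta_{z^*}(\lambda)$ gives $g(t)+\eta|U(t)|\le0$. By (6), the sum of this expression over $t<T_0$ is at most $O(T_0^2)$. Thus (5) yields
$$\eta\sum_{t=1}^T\mathbb E|U(t)|\le NBT+O(1),$$
and $\bar U\le NB/\eta\le2NB\omega$.

Moreover, $\rho_{z^*}(\tilde s(t))=0$ for $t\ge T_0$. Theorem 1(c) holds for all $z$ on each path, so we may take $z=z^*$. The total penalty over all time is then $O(T_0)$, which has finite expectation.

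### B.4 The case $\eta\le1/(2\omega)$

When $\mathcal Q(y)\ne\emptyset$, define
$$\phi_z(y)=\min\{\rho_z(x):(x,f)\in\mathcal Q(y)\}.$$

Hoffman's theorem [18] states that the distance from a point to a nonempty polyhedron $\{\zeta:M\zeta\le b\}$ is at most a constant times its largest constraint violation. For fixed norms, the constant depends only on $M$. A point of $\mathcal Q(y)$ violates the constraints of $\mathcal Q(y')$ by at most $\|y-y'\|_\infty$. The functions $\rho_z$ have a common Lipschitz constant. Hence there is a network constant $H$ such that
$$|\phi_z(y)-\phi_z(y')|\le H\|y-y'\|_\infty\tag{7}$$
for all $z$, whenever both sets are nonempty.

Write $\eta^-=\max\{-\eta,0\}$. Since $\eta_{z^*}(\lambda)=\eta$, we have $\phi_{z^*}(\lambda-\eta^-\mathbf 1)=0$. Therefore
$$\phi_{z^*}(\lambda)\le H\eta^-.\tag{8}$$

Let $\theta\in\{0,\epsilon\}$, so that $\mathcal Q(\lambda+\theta\mathbf 1)\neq\emptyset$. For $t\ge T_0$ the mode is free. Its caching objective is affine, so $\tilde s(t)$ maximizes it over all of $\mathcal P$. Comparing $(\tilde s(t),\mu(t))$ with a minimizer for $\phi_{z^*}(\lambda+\theta\mathbf 1)$ gives
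$$g(t)+\theta|U(t)|+\omega\rho_{z^*}(\tilde s(t))\le\omega\phi_{z^*}(\lambda+\theta\mathbf 1)\le\omega\phi_{z^*}(\lambda)+\omega H\theta.$$
For $t<T_0$, the left side is at most $O(t)$ by (6), and the right side is nonnegative. Put
$$S_T=\sum_{t=1}^T\big(\rho_{z^*}(\tilde s(t))-\phi_{z^*}(\lambda)\big).$$
Then (5) and $\mathbb ET_0^2<\infty$ give
$$\tfrac12\mathbb E\|U(T+1)\|_2^2+\theta\sum_{t=1}^T\mathbb E|U(t)|+\omega\,\mathbb ES_T\le(NB+\omega H\theta)T+O(1).\tag{9}$$

**Penalty.** Taking $\theta=0$ gives $\limsup_T\mathbb ES_T/T\le NB/\omega$. By Theorem 1(c) and (8),
$$\bar p\le\frac{H\eta^-}{\omega}+\frac{NB}{\omega^2}.$$
Since $\eta\le1/(2\omega)$, we have $\Pi(\omega)\ge\eta^-/\omega+1/(2\omega^2)$. Thus $\bar p\le\max\{H,2NB\}\,\Pi(\omega)$.

**Backlog.** We need a lower bound on $\mathbb ES_T$. Let $x_T\in\mathcal P$ and $f_T\in\mathcal F$ be the averages of $\tilde s(t)$ and $\tilde F(t)$ over the first $T$ slots. Summing (2) for $U$ shows that $(x_T,f_T)\in\mathcal Q(y_T)$, where
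$$y_T=\frac1T\sum_{t=1}^TA(t)-\frac{U(T+1)}T.$$
Since $\rho_{z^*}$ is affine, (7) gives
$$S_T/T=\rho_{z^*}(x_T)-\phi_{z^*}(\lambda)\ge-H\|y_T-\lambda\|_\infty.$$

Also, $S_T\ge-H\eta^-T$ by (8). So (9) with $\theta=0$ implies $\mathbb E\|U(T+1)\|_2=O(\sqrt T)$. The arrivals are bounded and i.i.d., and it follows that $\mathbb E\|y_T-\lambda\|_\infty\to0$. Hence $\liminf_T\mathbb ES_T/T\ge0$. Now (9) with $\theta=\epsilon$ yields
$$\bar U\le\frac{NB}\epsilon+H\omega.$$

In both cases, Theorem 1(a) completes the proof with $\Gamma=\max\{1,H,2NB\}$. ∎

## C Proof of Theorem 3

The proof uses (2) only through the conservation inequality
$$V(t+m)\ge\sum_{\tau=t}^{t+m-1}\big(A(\tau)-DF(\tau)-Rs(\tau)\big),\tag{10}$$
which holds on every path of every policy.

**Bottleneck weights.** Let $\kappa=\min_{(a,b)}C_{ab}/d$. Send a flow $\kappa$ from each queue along a permitted simple path to its source. This gives $f^0\in\mathcal F$ with $Df^0=\kappa\mathbf 1$.

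By the minimax theorem, there are probability vectors $u_*$ and $u_z$, $z\in\mathcal B$, such that
$$\langle u_*,Rx+Df-\lambda\rangle\le\epsilon,\qquad \langle u_z,Rz+Df-\lambda\rangle\le\eta\tag{11}$$
for all $x\in\mathcal P$ and $f\in\mathcal F$. Taking $f=f^0$ gives
$$\langle u_*,\lambda\rangle\ge\kappa-\epsilon,\qquad\langle u_z,\lambda\rangle\ge\kappa-\eta.\tag{12}$$

**A burst in every bottleneck.** For a window of $m$ slots starting at $t$, put $\xi=\sum_{\tau=t}^{t+m-1}(A(\tau)-\lambda)$.

**Lemma 3.** *There are $q\in(0,1)$ and an integer $m_0\ge1$, depending only on network constants and $v$, such that the following event $E_{t,m}$ has probability at least $q$ whenever $m\ge m_0$:*
$$\langle u,\xi\rangle\ge2\sqrt m\quad\text{for every probability vector $u$ with }\langle u,\lambda\rangle\ge\kappa/2.$$

*Proof.* Call queue $i$ heavy if $\lambda_i\ge\kappa/4$. Its arrivals then have standard deviation $\sigma_i\ge\sigma_0:=\kappa\sqrt v/4$. Put $b=4A_{\max}(A_{\max}+2)/\kappa$. Let $q_0$ be half the probability that a standard normal variable exceeds $b/\sigma_0$.

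By the Berry–Esseen theorem [19, Section XVI.5], the distribution function of $\xi_i/(\sigma_i\sqrt m)$ for a heavy queue differs from the standard normal one by at most
$$\frac{3\,\mathbb E|A_i(t)-\lambda_i|^3}{\sigma_i^3\sqrt m}\le\frac{3A_{\max}}{\sigma_0\sqrt m}.$$
Choose $m_0$ to make this at most $q_0$. Then $\mathbb P(\xi_i\ge b\sqrt m)\ge q_0$ for every heavy queue. For every other queue, Chebyshev's inequality gives $\mathbb P(\xi_i\ge-A_{\max}\sqrt m)\ge3/4\ge q_0$.

By independence, these events all occur with probability at least $q=q_0^d$. If $\langle u,\lambda\rangle\ge\kappa/2$, then $u$ has mass at least $\kappa/(4A_{\max})$ on the heavy queues. On the joint event,
$$\langle u,\xi\rangle\ge\Big(\frac{b\kappa}{4A_{\max}}-A_{\max}\Big)\sqrt m=2\sqrt m.\qquad∎$$

Let $c_{\min}$ be the smallest admission cost, and set
$$\omega_0=\lceil\max\{2/\kappa,\ m_0,\ m_0A_{\max}\}\rceil,\qquad \alpha=\min\{q/2,\ qc_{\min}/8\}.$$
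Fix an integer $\omega\ge\omega_0$ and a policy with $\bar V\le\alpha\omega$.

**The bound $\omega\ge1/\epsilon$.** Suppose that $\epsilon<1/\omega$. Then $\langle u_*,\lambda\rangle\ge\kappa/2$ by (12). Take $m=\omega^2$. On $E_{t,m}$, inequalities (10) and (11) give
$$|V(t+m)|\ge\langle u_*,V(t+m)\rangle\ge2\sqrt m-m\epsilon\ge\omega.$$
Hence $\bar V\ge q\omega>\alpha\omega$, a contradiction.

**The penalty bound.** If $\eta\ge1/\omega$, then $\Pi(\omega)=0$ and there is nothing to prove. Otherwise, (12) gives $\langle u_z,\lambda\rangle\ge\kappa/2$ for every $z$. Choose
$$m=\begin{cases}\omega^2,&\eta\ge-1/\omega,\\ \lceil\omega/|\eta|\rceil,&\eta<-1/\omega.\end{cases}$$
In both cases,
$$m\ge m_0,\qquad 2\sqrt m-m\eta\ge\omega,\qquad m\,\Pi(\omega)\le4.\tag{13}$$
The first case is immediate. In the second, $\omega/|\eta|\ge\omega/A_{\max}\ge m_0\ge1$. So $m\le2\omega/|\eta|$, while $\Pi(\omega)\le2|\eta|/\omega$.

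Suppose that $E_{t,m}$ occurs and that there is no admission in slots $t+1,\dots,t+m$. Then $s(\tau)\le s(t)$ throughout the window. The event $E_{t,m}$ covers every $u_z$ at once, so we may use $u_{s(t)}$ even if $s(t)$ depends on future arrivals. By (10), (11) and (13),
$$|V(t+m)|\ge\langle u_{s(t)},\xi\rangle-m\eta\ge\omega.$$
Consequently, on every path,
$$\mathbf 1_{E_{t,m}}\le\frac{|V(t+m)|}{\omega}+\frac1{c_{\min}}\sum_{\tau=t+1}^{t+m}p(\tau).$$

Taking expectations and averaging over $t$ gives $q\le\bar V/\omega+m\bar p/c_{\min}$. Since $\bar V/\omega\le q/2$, (13) yields
$$\bar p\ge\frac{qc_{\min}}{2m}\ge\frac{qc_{\min}}8\,\Pi(\omega)\ge\alpha\,\Pi(\omega).\qquad∎$$

## D Proof of Theorem 4

We use two properties of $\Pi$. First, for $x>0$, solving $\delta x^2+\eta x\ge1$ shows that
$$\Pi(x)\le\delta\iff x\ge w(\delta).\tag{14}$$
Second, $x\Pi(x)=(1/x-\eta)^+$ is nonincreasing, so
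$$\Pi(bx)\le\Pi(x)/b\qquad\text{for }b\ge1.\tag{15}$$

**Upper bound in (a).** Assume $w(\delta)<\infty$ and take $\omega=\lceil\Gamma w(\delta)\rceil$. By Theorem 2, (14) and (15), the algorithm has $\bar p\le\delta$. Hence
$$V^*(\delta)\le\frac{NB}{\epsilon}+(G+\Gamma)\big(\Gamma w(\delta)+1\big).$$
Since $\epsilon$ is at most a network constant, additive constants are absorbed by the term $1/\epsilon$.

**Lower bound in (a).** Let $\pi$ have finite backlog, and put
$$\omega_1=\max\{\omega_0,\lceil\bar V^\pi/\alpha\rceil\}\le(\omega_0+1/\alpha)(1+\bar V^\pi).$$
Theorem 3 gives
$$1/\epsilon\le\omega_1,\qquad \alpha\,\Pi(\omega_1)\le\bar p^\pi.\tag{16}$$
If $\bar p^\pi\le\delta$, then $\Pi(\omega_1/\alpha)\le\delta$ by (15), so $w(\delta)\le\omega_1/\alpha$ by (14). Thus
$$\frac1\epsilon+w(\delta)\le\frac2\alpha\Big(\omega_0+\frac1\alpha\Big)(1+\bar V^\pi).$$
Taking the infimum over such policies proves the bound. In particular, no such policy exists when $w(\delta)=\infty$.

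**Part (b).** For sufficiently large $\gamma$, the hypothesis implies $\omega\ge\Gamma\omega_1/\alpha$. By Theorem 2, (15) and (16),
$$\bar p\le\Gamma\,\Pi(\omega)\le\alpha\,\Pi(\omega_1)\le\bar p^\pi,\qquad \bar V\le(NB+G+\Gamma)\,\omega.$$
Choosing $\gamma$ to dominate the constants above completes the proof. ∎
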